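# The Optimal Cost of Strong Preferences in Additive Random Utility Models Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference models used in value alignment infer unseen preferences from observed ones. Xu and Kankanhalli showed that this inference becomes sensitive when the observed probabilities approach 0 or 1, so that strong preferences must be traded against robustness. We determine the best possible trade-off among additive random utility models. These models rank $K$ options by score plus exchangeable noise, and include Bradley-Terry, Thurstone and Plackett-Luce.

Suppose that $p_{ij}$ is inferred from $p_{ik},p_{kj}\in[\varepsilon,1-\varepsilon]$. The worst-case sensitivity of Bradley-Terry and Plackett-Luce is about $1/(4\varepsilon)$. We prove that its infimum over all noise laws, which may be tuned to $\varepsilon$, is
$$\frac2\pi\ln\min\{K,1/\varepsilon\}+O(1),$$
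uniformly in $K$ and $\varepsilon$. The infimum equals 1 for every $\varepsilon$ exactly when $K\le5$. For i.i.d. noise it is $\frac2\pi\ln(1/\varepsilon)+O(1)$, achieved by smoothed arcsine noise. If the noise is i.i.d. and the pairwise log-loss must be convex, the optimum rises to $\Theta(\varepsilon^{-1/2})$.

## 1 Introduction

Aligning an AI system with human values usually begins by fitting a preference model to human comparisons (Christiano et al., 2017; Rafailov et al., 2023). Most pairs of options are never compared, so the model must extrapolate. In the simplest case, it sees $o_i$ and $o_j$ compared with a third option $o_k$ and predicts how they compare with each other.

Xu and Kankanhalli (2025) studied the derivative of this prediction with respect to the observed probabilities. They showed that it is unbounded for general pairwise models as preferences become dominant, and they computed the sensitive regions of the Bradley-Terry and Plackett-Luce models. They concluded that dominance has to be traded against robustness, and that longer tuples may help. Their analysis does not say how much sensitivity a given level of dominance forces.

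Our question is therefore: *if the observed probabilities can be as extreme as $\varepsilon$ and $1-\varepsilon$, how robust can a model of $K$-tuple preferences be?* We answer it for additive random utility models, the standard family that extends pairwise models to tuples. Section 2.1 defines this family. Section 2.2 proves a lower bound, and Sections 2.3 and 2.4 construct models that match it. Section 2.5 treats two practical restrictions.

There are three contributions.

1. We determine the optimal worst-case sensitivity up to an additive constant, when the noise law may depend on $\varepsilon$ (Theorem 2). It is exponentially smaller than that of Bradley-Terry.
2. We show that, with dependent noise allowed, the trade-off disappears for tuples of length at most five and for no longer length (Theorem 3).
3. For i.i.d. noise, we find the cost of requiring a convex loss (Theorem 4). We also characterize the growth rates that a single, possibly bounded, noise law can achieve as $\varepsilon\to0$ (Theorem 5).

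## 2 Analysis of Random Utility Models

### 2.1 Definitions

Each option $o_i$ has a score $s_i\in\mathbb R$. A *link* is a strictly increasing, continuously differentiable function $g$ with limits 0 and 1 and with $g(x)+g(-x)=1$. These are Assumptions 2–5 of Xu and Kankanhalli. We write $f=g'$, which is an even probability density.

**Definition 1.** (Additive random utility model.) A *$K$-tuple model* is an exchangeable random vector $(Z_1,\dots,Z_K)$ whose law does not depend on the scores, and for which the distribution function $g$ of $Z_1-Z_2$ is a link. The options in a tuple are ranked by decreasing $s_i+Z_i$. The model is *independent* if the $Z_i$ are i.i.d.

An independent model is defined for every tuple length. We denote this class by $K=\infty$ and then read $1/(K-1)$ as 0. Gaussian noise gives the model of Thurstone (1927). Gumbel noise gives Plackett-Luce, whose pairwise probabilities are those of Bradley-Terry (see Yellott, 1977).

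In every model, $o_i$ precedes $o_j$ with probability $p_{ij}=g(s_i-s_j)$. Put $x=g^{-1}(p_{ik})$ and $y=g^{-1}(p_{kj})$. As in Xu and Kankanhalli,
$$p_{ij}=g(x+y),\qquad \frac{\partial p_{ij}}{\partial p_{ik}}=\frac{f(x+y)}{f(x)}.\tag{1}$$

**Definition 2.** (Worst-case sensitivity.) For $0<\varepsilon<1/2$, let $a=g^{-1}(1-\varepsilon)$ and $m=\min_{[-a,a]}f$. Define
$$S_\varepsilon=\sup_{|x|,|y|\le a}\frac{f(x+y)}{f(x)},$$
with $S_\varepsilon=\infty$ if $m=0$. Let $S^*(K,\varepsilon)$ be the infimum of $S_\varepsilon$ over all $K$-tuple models.

The $M$-sensitive region of Xu and Kankanhalli is the set where the derivative in (1) exceeds $M$. Thus $S_\varepsilon$ is the least $M$ for which that region misses $[\varepsilon,1-\varepsilon]^2$.

Since $f$ is even, its minimum and maximum on $[-a,a]$ are attained at points $x,z\in[0,a]$. Choosing $y=z-x$ gives
$$1\le\frac{\max_{[-a,a]}f}{m}\le S_\varepsilon\le\frac{\sup_{\mathbb R}f}{m}.\tag{2}$$
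For Bradley-Terry, and hence for Plackett-Luce with any $K$, this yields $S_\varepsilon=1/(4\varepsilon(1-\varepsilon))$.

The optimum $S^*(K,\varepsilon)$ is nonincreasing in $\varepsilon$. It is nondecreasing in $K$, because noise coordinates can be discarded. Throughout, we write
$$\eta=2\varepsilon+\frac1{K-1}.$$

### 2.2 Analysis of a General Random Utility Model

By (2), a robust model needs a density $f$ that is nearly flat on an interval carrying almost all of its mass. The obstacle is the following standard positivity property.

**Lemma 1.** In every $K$-tuple model, $\hat f(t):=\int\cos(tx)f(x)\,dx\ge-1/(K-1)$ for all real $t$.

*Proof.* For finite $K$, we have $0\le\mathbb E\big|\sum_je^{\mathrm itZ_j}\big|^2=K+K(K-1)\hat f(t)$. For an independent model, let $K\to\infty$. ∎

We apply Lemma 1 at one frequency from each negative lobe of the Fourier transform of an interval.

**Theorem 1.** For $2\le K\le\infty$ and $0<\varepsilon<1/2$, every $K$-tuple model satisfies
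$$S_\varepsilon\ge\frac2\pi\ln\frac1\eta-1.$$

*Proof.* Write $S=S_\varepsilon$. We may assume $S<\infty$. Since $S\ge1$, we may also assume $\eta\le1/5$. Rescaling the noise does not change $S$, so take $a=\pi/2$ and $I=[-\pi/2,\pi/2]$. Then $m\le f\le Sm$ on $I$, and $\int_If=1-2\varepsilon$.

Let $\delta=4\eta$ and $\sigma=\sinh\delta<1$. Define
$$P(x)=4\sum_{l\ge0}e^{-(4l+3)\delta}\cos((4l+3)x).$$
The coefficients are positive, so $|P|\le P(0)=2e^{-\delta}/\sinh2\delta\le1/\delta$. Lemma 1 gives $\int_{\mathbb R}Pf\ge-P(0)/(K-1)$. The mass of $f$ outside $I$ is $2\varepsilon$, so
$$\int_IPf\ge-\eta P(0)\ge-\frac14.\tag{3}$$

For $z=x+\mathrm i\delta$, summing the geometric series gives
$$4\sum_{l\ge0}e^{\mathrm i(4l+3)z}=\frac{2\mathrm ie^{\mathrm iz}}{\sin2z}=\frac{\mathrm i}{\sin z}-\frac1{\cos z}.$$
Taking real parts, we obtain $P=A-B$, where
$$A(x)=\frac{\sigma\cos x}{\sin^2x+\sigma^2},\qquad B(x)=\frac{\cosh\delta\,\cos x}{\cos^2x+\sigma^2}.$$
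Both functions are nonnegative on $I$. The substitution $u=\sin x$ gives
$$\int_IA=\pi-2\arctan\sigma\le\pi-\frac{\pi\sigma}2,\qquad \int_IB=2\ln\coth\frac\delta2\ge2\ln\frac2\delta.$$
In particular, $\int_IAf\le Sm(\pi-\pi\sigma/2)$.

The set $E=\{x\in I:\cos x<\sigma^2\}$ has length $2\arcsin(\sigma^2)\le\pi\sigma$. On $I\setminus E$ we have $\cos^2x+\sigma^2\le2\cos x$, and hence $B\ge1/2$. Therefore
$$\int_IBf\ge m\int_IB+\frac12\int_{I\setminus E}(f-m)\ge2m\ln\frac2\delta+\frac12\big(1-2\varepsilon-\pi m-\pi\sigma Sm\big).$$
Insert both estimates in (3). The terms containing $\sigma$ cancel, leaving
$$m\Big(\pi S-2\ln\frac2\delta+\frac\pi2\Big)\ge\frac{1-2\varepsilon}2-\frac14\ge0.$$
Thus $S\ge\frac2\pi\ln\frac1{2\eta}-\frac12\ge\frac2\pi\ln\frac1\eta-1$. ∎

### 2.3 Analysis of the Arcsine Model

Our constructions start from bounded noise. The next lemma turns them into models that meet every condition of Definition 1.

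**Lemma 2.** Let $Z$ be an exchangeable noise vector of length $K$, or i.i.d. noise if $K=\infty$. Suppose that $Z_1-Z_2$ has a density $f_0$, and that for some $b,\lambda,\Lambda>0$,
$$f_0\le\Lambda\ \text{ a.e.},\qquad f_0\ge\lambda\ \text{ a.e. on }(-b,b),\qquad \Pr(Z_1-Z_2>b)<\varepsilon.$$
Adding independent $N(0,\tau^2)$ variables to the coordinates gives $K$-tuple models with
$$\limsup_{\tau\to0}\frac{\sup f}{m}\le\frac\Lambda\lambda.$$
In particular, $S^*(K,\varepsilon)\le\Lambda/\lambda$.

*Proof.* The new density $f$ is even, positive, continuous and at most $\Lambda$, so it defines a link. Choose $b'<b$ with $\Pr(Z_1-Z_2>b')<\varepsilon$. For small $\tau$ this inequality survives the smoothing, so $a\le b'$. Then $m\ge\lambda\Pr(|N(0,2\tau^2)|<b-b')$, which tends to $\lambda$. Apply (2). ∎

Let $h(u)=1/(\pi\sqrt{u(1-u)})$ be the arcsine density on $(0,1)$. The difference of two independent arcsine variables has the even density $\rho(x)=\int h(u)h(u+x)\,du$, supported on $[-1,1]$. This density stays bounded away from zero up to the edge of its support. That observation, which is the lower bound in the next lemma, is due to Barnard and Steinerberger (2020).

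**Lemma 3.** On $(0,1)$, $\rho$ is strictly decreasing and $\frac1\pi\le\rho(x)\le\frac2{\pi^2}\ln\frac6x$.

*Proof.* Substituting $u=(1-x)t^2/(1+t^2)$ gives
$$\rho(x)=\frac2{\pi^2}\int_0^\infty\frac{dt}{\sqrt{(1+xt^2)(t^2+x)}}.$$
This decreases strictly to $1/\pi$ as $x\uparrow1$. By the symmetry $t\mapsto1/t$, the integral is at most $2\int_0^1(t^2+x)^{-1/2}dt=2\operatorname{arsinh}(x^{-1/2})$. Finally, for $v\ge0$,
$$2\operatorname{arsinh}\sqrt v=\ln\big(1+2v+2\sqrt{v(1+v)}\big)\le\ln(2+4v).\tag{4}$$
Take $v=1/x$. ∎

It remains to remove the logarithmic singularity at the origin.

**Proposition 1.** For $0<\varepsilon\le1/4$,
$$S^*(\infty,\varepsilon)\le\frac2\pi\Big(\ln\frac3\varepsilon+\frac32\Big)<\frac2\pi\ln\frac1\varepsilon+1.7.$$

*Proof.* Let $Z_i=Y_i+2\varepsilon V_i$, where the $Y_i$ are arcsine, the $V_i$ are uniform on $[0,1]$, and all are independent. With $W=2\varepsilon(V_1-V_2)$, the difference density is $f_0(x)=\mathbb E\rho(x-W)$. Hence $f_0\ge1/\pi$ on $(-b,b)$, where $b=1-2\varepsilon$.

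Since $\rho$ is strictly decreasing and has mass $1/2$ on $(0,1)$, we have $\int_{1-t}^1\rho<t/2$ for $0<t<1$. Taking $t=2\varepsilon+W$ and averaging gives $\Pr(Z_1-Z_2>b)<\varepsilon$.

The function $f_0$ is the autocorrelation of the density of $Z_1$. By Cauchy–Schwarz and Lemma 3,
$$f_0\le f_0(0)=\mathbb E\rho(W)\le\frac2{\pi^2}\Big(\ln\frac3\varepsilon+\mathbb E\ln\frac1{|V_1-V_2|}\Big).$$
The last expectation is $-2\int_0^1(1-t)\ln t\,dt=3/2$. Apply Lemma 2. ∎

**Example 1.** Take the inputs from Example 1 of Xu and Kankanhalli: $p_{kj}=0.02$, while $p_{ik}$ moves from $0.9801$ to $0.9999$. The Bradley-Terry prediction of $p_{ij}$ moves from $0.501$ to $0.995$. Proposition 1 with $\varepsilon=10^{-4}$ gives an independent model with $S_\varepsilon<7.6$. Its prediction moves by less than $0.16$.

### 2.4 Extension to $K$-tuple Models with Dependent Noise

When $K$ is much smaller than $1/\varepsilon$, there is a better way to remove the singularity. We keep the noise coordinates apart by placing them in different cells.

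Let $c_l=\sin^2(\pi l/(2K))$ for $0\le l\le K$. Each cell $(c_{l-1},c_l)$ has arcsine probability $1/K$ and length at most $d=\pi/(2K)$. For $x>0$, define
$$R(x)=\int_{E_x}h(u)h(u+x)\,du,\qquad E_x=\{u\in(0,1-x):u<c_l<u+x\text{ for some }l\}.$$
Then $R(x)=\rho(x)$ for $x\ge d$.

**Lemma 4.** If $K\ge5$, then $R(x)\le\dfrac{2(\ln(16K)+4)}{\pi^2(1-d)}$ for all $x>0$.

Appendix A.1 contains the proof.

**Proposition 2.** For $32\le K<\infty$ and $0<\varepsilon<1/2$, we have $S^*(K,\varepsilon)\le\frac2\pi\ln K+6.7$.

*Proof.* Generate the noise in one of two ways.

- With probability $(K-1)/(K+1)$, draw one point independently from each cell, using $h$ conditioned on that cell. Assign these points to the coordinates in uniformly random order.
- With probability $2/(K+1)$, draw all coordinates independently and uniformly from $[0,2d]$.

The resulting vector is exchangeable. Write $T_w(x)=w^{-1}(1-|x|/w)_+$ for the triangular density. The difference density is $\frac K{K-1}R(|x|)$ in the first case and $T_{2d}(x)$ in the second. Hence
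$$\frac{K+1}Kf_0(x)=R(|x|)+\frac2KT_{2d}(x).$$
The second term is at most $2/\pi$, and it is at least $1/\pi$ for $|x|\le d$. The first term is at least $1/\pi$ for $d\le|x|<1$. Both vanish for $|x|>1$. Lemma 2 with $b=1$ and Lemma 4 give
$$S^*(K,\varepsilon)\le\frac2\pi\big(\ln(16K)+4\big)+\frac{2(\ln(16K)+4)}{2K-\pi}+2.$$
Here $\frac2\pi(\ln16+4)<4.32$, and the middle term is below $0.34$ for $K\ge32$. ∎

Together, the two constructions match Theorem 1 over the whole parameter range.

**Theorem 2.** For $2\le K\le\infty$ and $0<\varepsilon<1/2$, let $n=\min\{K,1/\varepsilon\}$. Then
$$\frac2\pi\ln n-2\le S^*(K,\varepsilon)\le\frac2\pi\ln n+9.$$

*Proof.* We have $\eta\le4/n$ and $\frac2\pi\ln4<1$, so Theorem 1 gives the lower bound. For the upper bound, use Proposition 1 if $n=1/\varepsilon\ge4$, and Proposition 2 if $n=K\ge32$. In the remaining cases, monotonicity bounds $S^*(K,\varepsilon)$ by $S^*(\infty,1/4)<3$ or by $S^*(32,\varepsilon)<9$. ∎

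**When does the trade-off disappear?** By (2), sensitivity is never below 1. We can say exactly which tuple lengths reach this value at every level of dominance.

**Theorem 3.** If $2\le K\le5$, then $S^*(K,\varepsilon)=1$ for every $\varepsilon$. If $K\ge6$ and $\varepsilon\le10^{-3}$, then $S^*(K,\varepsilon)\ge1.02$.

*Proof.* Among the 20 ordered pairs of distinct positions in $(0,0,1,2,2)$, each difference in $\{-2,\dots,2\}$ occurs four times. Let $D^{(1)},D^{(2)},\dots$ be independent uniform permutations of this vector, and put
$$Z=\sum_{t\ge1}5^{-t}D^{(t)}.$$
The balanced base-5 digits of $Z_1-Z_2$ are independent and uniform, so $Z_1-Z_2$ is uniform on $[-1/2,1/2]$. Lemma 2 gives $S^*(5,\varepsilon)=1$, and smaller $K$ follow by monotonicity.

Now let $K\ge6$ and $\varepsilon\le10^{-3}$. Suppose that a model has $S=S_\varepsilon\le1.02$, and scale it so that $a=\pi/2$. Lemma 1 gives $\int_If(x)\cos3x\,dx\ge-\eta\ge-0.202$. The positive and negative parts of $\cos3x$ have integrals $2/3$ and $4/3$ on $I$. Also $m\ge(1-2\varepsilon)/(\pi S)$. Therefore
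$$\int_If(x)\cos3x\,dx\le-\frac23(2-S)m\le-\frac{2(0.98)(0.998)}{3\pi(1.02)}<-0.203,$$
a contradiction. ∎

**Probabilities of whole rankings.** The next proposition transfers our bounds from pairs to full rankings. We use it in Section 3.2.

**Proposition 3.** In a $K$-tuple model with $K$ finite, raise $s_i$ by $t>0$ and keep the other scores fixed. Each ranking probability changes by at most $t\sup f$. The ranking distribution changes in total variation by at most $\sum_{l\ne i}\Delta p_{il}$, where $\Delta p_{il}$ is the increase in $p_{il}$.

*Proof.* Use the same noise before and after the change. Option $o_i$ overtakes $o_l$ with probability $\Delta p_{il}\le t\sup f$. The ranking changes only if some such event occurs, which proves the second claim.

A given ranking is lost only if $o_i$ overtakes its predecessor in that ranking. It is gained only if $o_i$ overtakes its successor there. Its probability therefore changes by the difference of two numbers in $[0,t\sup f]$. ∎

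### 2.5 Convex Losses and Fixed Noise Laws

Bradley-Terry has two conveniences that the constructions above need not share. Its loss $-\ln g$ is convex, and it does not depend on $\varepsilon$. We quantify the cost of each. The proofs are in Appendices A.2–A.4.

**Theorem 4.** Every $K$-tuple model with convex $-\ln g$ satisfies $S_\varepsilon\ge1/(13\sqrt\eta)$. The infimum of $S_\varepsilon$ over independent models with convex $-\ln g$ is at most $1/\sqrt{2\varepsilon}$. Hence the optimum under a convex loss is $\Theta(\varepsilon^{-1/2})$ whenever $1/\varepsilon\le K\le\infty$.

A single strictly increasing link cannot have $S_\varepsilon=O(\varepsilon^{-\gamma})$ with $\gamma<1$. Indeed, (2) gives $g^{-1}(1-\varepsilon)-g^{-1}(1-2\varepsilon)\le\varepsilon S_\varepsilon/f(0)$, and summing over dyadic $\varepsilon$ would make $g^{-1}$ bounded.

For the next theorem only, we therefore allow *saturating* links, which need to be strictly increasing only where $0<g<1$. This admits bounded noise. Equations (1) and (2), Lemma 1, and Lemma 5 of the appendix hold for these links with the same proofs.

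**Theorem 5.** Let $L:(0,1/2)\to[1,\infty)$ be nonincreasing. There is a single independent model, with a possibly saturating link, satisfying $S_\varepsilon=O(L(\varepsilon))$ as $\varepsilon\to0$ if and only if
$$\int_0^{1/2}\frac{d\varepsilon}{\varepsilon L(\varepsilon)}<\infty.$$

For example, one such model can achieve the rate $\ln\frac1\varepsilon\,(\ln\ln\frac1\varepsilon)^2$, but none achieves $\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon$.

## 3 Implications

### 3.1 The Noise Law Sets the Cost of Dominant Preferences

Suppose that an application tolerates a large sensitivity $M$. Bradley-Terry then supports probabilities down to about $1/(4M)$. The best independent models with a convex loss reach $\Theta(M^{-2})$. Without convexity they reach $\Theta(e^{-\pi M/2})$, and no independent model goes further.

The table evaluates our bounds on $S_\varepsilon$ for independent models.

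| | $\varepsilon=10^{-2}$ | $\varepsilon=10^{-4}$ | $\varepsilon=10^{-6}$ |
|---|---|---|---|
| Bradley-Terry | 25.3 | 2,500 | 250,000 |
| Smoothed uniform noise (convex loss), at most | 7.1 | 70.8 | 707.2 |
| Smoothed arcsine noise, at most | 4.6 | 7.6 | 10.5 |
| Every independent model, at least | 1.4 | 4.4 | 7.3 |

### 3.2 Longer Tuples Give More Data but Admit Fewer Robust Models

Longer tuples give more informative observations, but Proposition 3 limits the gain. Suppose that we observe the entire ranking distributions of two tuples. One contains $o_i$ and the other contains $o_j$, each with the same $K-1$ reference options of score $s_k$. Changing $s_i$ leaves the second distribution fixed and moves the first by at most $(K-1)|\Delta p_{ik}|$ in total variation.

The worst-case sensitivity of $p_{ij}$ per unit of total variation is therefore at least $S_\varepsilon/(K-1)$. For Plackett-Luce with fixed $K$, this still grows as $1/\varepsilon$.

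Longer tuples also restrict the available links. If arbitrarily strong preferences must be supported, the optimal sensitivity is 1 up to $K=5$ and then grows as $\frac2\pi\ln K$. This does not contradict Theorem 2 of Xu and Kankanhalli, which compares areas of sensitive regions within the Plackett-Luce family.

Our upper bounds also cover predictions of whole rankings. If every option is compared with a common reference $o_k$, Proposition 3 shows that each ranking probability is $(\sup f/m)$-Lipschitz in each $p_{ik}\in[\varepsilon,1-\varepsilon]$. This is the ratio that Lemma 2 controls.

## 4 Related Works

The closest work is Xu and Kankanhalli (2025), from which we take the three-option setting, the assumptions on links and the notion of sensitivity. Their comparison of tuple lengths has since been cited in support of listwise reward learning (Katkuri et al., 2026). Statistical work on random utility models studies learning under a given noise law or within a log-concave class (Vojnovic and Yun, 2017; Alovisetti et al., 2026). We know of no earlier work that optimizes worst-case sensitivity over the noise law.

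Our methods are related to work on difference bases and autocorrelations. Testing Fourier positivity at a negative value of $\sin t/t$ goes back to Rédei and Rényi (1949) and Leech (1956), and Bernshteyn and Tait (2019) used further Fourier coefficients. Barnard and Steinerberger (2020) applied this test to the minimum of an autocorrelation and introduced the arcsine example. Madrid and Ramos (2020) and Kravitz (2020) developed their results.

Those papers seek absolute constants under norm or cardinality constraints. We bound the ratio of the peak to the minimum, given the tail mass and the number of exchangeable variables. This ratio diverges, and its sharp rate comes from the kernel in Theorem 1 and the stratification in Proposition 2.

The threshold in Theorem 3 has a discrete counterpart: perfect difference families with blocks of six or more elements do not exist (Bermond et al., 1978).

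## 5 Conclusion

Among additive random utility models tuned to a dominance level $\varepsilon$, the optimal worst-case sensitivity is $\frac2\pi\ln\min\{K,1/\varepsilon\}$ up to an additive constant. The trade-off identified by Xu and Kankanhalli is therefore unavoidable for independent noise. Its optimal form is exponentially milder than in the Bradley-Terry and Plackett-Luce models.

**Limitations.** We study extrapolation through a common reference option, and do not treat fitting on general comparison graphs. Changing the noise law changes the predictions, and we have not tested how well the new models describe human choices. Non-additive and score-dependent noise are outside our results. For $K$ much smaller than $1/\varepsilon$, we do not know whether the lower bound in Theorem 4 is tight.

## References

- D. Alovisetti, M. Mussi and A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.
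- R. C. Barnard and S. Steinerberger. Three convolution inequalities on the real line with connections to additive combinatorics. *J. Number Theory*, 2020. arXiv:1903.08731.
- J.-C. Bermond, A. Kotzig and J. Turgeon. On a combinatorial problem of antennas in radioastronomy. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- A. Bernshteyn and M. Tait. Improved lower bound for difference bases. arXiv:1901.09411, 2019.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- S. Katkuri, M. Kawada and J. Wachs. Beyond pairwise feedback: Listwise vision-language supervision for preference-based reward learning. arXiv:2608.25350, 2026.
- N. Kravitz. Generalized difference sets and autocorrelation integrals. arXiv:2004.06611, 2020.
- J. Leech. On the representation of $1,2,\dots,n$ by differences. *J. London Math. Soc.*, 1956.
- J. Madrid and J. P. G. Ramos. On optimal autocorrelation inequalities on the real line. arXiv:2003.06962, 2020.
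- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- L. Rédei and A. Rényi. On the representation of $1,2,\dots,N$ by differences. *Mat. Sbornik*, 1949.
- L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 1927.
- M. Vojnovic and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.
- Z. Xu and M. Kankanhalli. Strong preferences affect the robustness of preference models and value alignment. *ICLR*, 2025. arXiv:2410.02451.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychology*, 1977.

## Appendix A: Proofs

### A.1 Proof of Lemma 4

For $x\ge d$, Lemma 3 gives $R(x)\le\frac2{\pi^2}\ln(12K/\pi)$, which suffices.

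Let $0<x<d$ and write $v=u+x$. Since $\sqrt{uv}+\sqrt{(1-u)(1-v)}\ge u+1-v=1-x$,
$$h(u)h(v)\le\frac1{\pi^2(1-x)}\Big(\frac1{\sqrt{uv}}+\frac1{\sqrt{(1-u)(1-v)}}\Big).$$
Because $c_{K-l}=1-c_l$, the reflection $u\mapsto1-x-u$ preserves $E_x$. It also exchanges the two summands. Thus
$$R(x)\le\frac{2J}{\pi^2(1-d)},\qquad J=\int_{E_x}\frac{du}{\sqrt{u(u+x)}}.$$

The set $E_x$ is covered by the intervals $((c_l-x)_+,c_l)$ for $1\le l<K$, and
$$(l/K)^2\le c_l\le(\pi l/(2K))^2.$$
Put $y=K^2x<\pi K/2$.

The intervals with $l\le y$ lie in $(0,r)$, where $r=\pi^2K^2x^2/4$. By (4), their union contributes to $J$ at most
$$2\operatorname{arsinh}\sqrt{r/x}\le\ln(2+\pi^2y)\le\ln(2+\pi^3K/2)\le\ln(16K).$$

On an interval with $l>y$ we have $u+x>c_l$. Its contribution is at most
$$\frac2{\sqrt{c_l}}\Big(\sqrt{c_l}-\sqrt{(c_l-x)_+}\Big)\le\frac{2x}{c_l}\le\frac{2y}{l^2}.$$
Since $\sum_{l>y}l^{-2}\le2/(\lfloor y\rfloor+1)$, these contributions sum to at most 4. Hence $J\le\ln(16K)+4$. ∎

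### A.2 A Second-Difference Lemma

Let $\varphi_w=f*T_w$ and $\Gamma(w)=\varphi_w(0)-\varphi_w(2w)$.

**Lemma 5.** In every $K$-tuple model, $m\le2\eta/w+2\Gamma(w)$ for $0<w\le a$.

*Proof.* We have $\hat T_w(t)=(\sin(wt/2)/(wt/2))^2$. By Lemma 1, the continuous even function $\psi=\varphi_w+T_w/(K-1)$ has a nonnegative, integrable Fourier transform. Hence $\psi(x)=\int\cos(tx)\,d\mu(t)$ for a finite positive measure $\mu$. It follows that
$$\psi(x-s)-2\psi(x)+\psi(x+s)=-2\int\cos(tx)(1-\cos ts)\,d\mu(t)\le2(\psi(0)-\psi(s)).$$
Take $x=a+w$ and $s=2w$. On the left, $\psi(a-w)\ge m$, $\psi(a+w)\le\varepsilon/w$ and $\psi(a+3w)\ge0$. On the right, $\psi(0)-\psi(2w)=\Gamma(w)+1/((K-1)w)$. Rearranging proves the claim. ∎

### A.3 Proof of Theorem 4

For the lower bound, we may assume $\eta\le1/169$ and $m>0$. Let $F=f(0)$. Convexity of $-\ln g$ means that $f/g$ is nonincreasing. Comparing its values at $-t$, $0$ and $t\ge0$ gives
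$$2F(1-g(t))\le f(t)\le2Fg(t).$$
Hence $f\le2F$ everywhere, and for all real $t$,
$$|f(t)-F|\le2F\big(g(|t|)-\tfrac12\big)\le4F^2|t|.$$
Averaging against the triangular densities centered at $0$ and at $2w$ gives
$$\Gamma(w)\le4F^2(w/3+2w)=\frac{28}3F^2w.$$

Take $w=\sqrt\eta/(3F)$. The bound $f\le2F$ implies $a\ge(1-2\varepsilon)/(4F)\ge w$. Lemma 5 now gives
$$m\le\Big(6+\frac{56}9\Big)F\sqrt\eta<13F\sqrt\eta.$$
By (2), $S_\varepsilon\ge F/m\ge1/(13\sqrt\eta)$.

For the upper bound, take i.i.d. noise uniform on $[0,1]$, so that $f_0(x)=(1-|x|)_+$. Lemma 2 applies with any $b\in(1-\sqrt{2\varepsilon},1)$, $\Lambda=1$ and $\lambda=1-b$. Let $b\downarrow1-\sqrt{2\varepsilon}$.

Convolutions of log-concave densities are log-concave, and so are their distribution functions (Prékopa, 1973). The Gaussian-smoothed models of Lemma 2 therefore have convex losses. Finally, $\eta\le4\varepsilon$ when $K\ge1/\varepsilon$, so the two bounds have the same order. ∎

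### A.4 Proof of Theorem 5

*Necessity.* Suppose that an independent model has $S_\varepsilon=O(L(\varepsilon))$. Then $f(0)>0$ and $\hat f\ge0$. Let $w\to0$ in $\varphi_w(0)=\frac1{2\pi}\int\hat f\,\hat T_w$. Fatou's lemma gives $\frac1{2\pi}\int\hat f\le f(0)$. Moreover,
$$\Gamma(w)=\frac1{2\pi}\int\hat f(t)\,\hat T_1(wt)\,(1-\cos2wt)\,dt.$$
By Tonelli's theorem,
$$\int_0^\infty\Gamma(w)\frac{dw}w\le f(0)\int_0^\infty\hat T_1(s)(1-\cos2s)\frac{ds}s<\infty.$$

For small $\varepsilon$ we have $\sqrt\varepsilon\le a$. Equation (2) and Lemma 5 with $w=\sqrt\varepsilon$ then give
$$\frac{f(0)}{S_\varepsilon}\le m\le4\sqrt\varepsilon+2\Gamma(\sqrt\varepsilon).$$
The right side is integrable against $d\varepsilon/\varepsilon$ near 0. Since $1/L(\varepsilon)=O(1/S_\varepsilon)$ and $L\ge1$, the integral in the theorem is finite.

*Sufficiency.* On $(0,1)$, define the nondecreasing function $\ell(u)=1/L(\sqrt u/2)$ and put $q(u)=\sqrt{\ell(u)/u}$. The integral condition says that $q\in L^2(0,1)$. Take i.i.d. noise with density $c\,(q(u)+q(1-u))$ on $(0,1)$, where $c$ is the normalizing constant.

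The difference density $f$ is the autocorrelation of an $L^2$ function, so it is continuous and at most $f(0)$. It vanishes outside $(-1,1)$. For $0<t\le1$, the inequality $\sqrt{u(t-u)}\le t/2$ gives
$$f(1-t)\ge c^2\int_{t/4}^{3t/4}q(u)q(t-u)\,du\ge c^2\ell(t/4)>0.$$
Thus $f$ defines a saturating link.

Since $\varepsilon\le f(0)(1-a)$, for $\varepsilon\le1/(16f(0))$ we obtain
$$m\ge c^2\,\ell\Big(\frac{\varepsilon}{4f(0)}\Big)=\frac{c^2}{L\big(\frac14\sqrt{\varepsilon/f(0)}\big)}\ge\frac{c^2}{L(\varepsilon)}.$$
By (2), $S_\varepsilon\le f(0)c^{-2}L(\varepsilon)$. ∎
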